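\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amsmath,amsfonts}
\usepackage{enumitem}

\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\sV}{\mathsf{V}}

\begin{document}
\begin{frontmatter}

\title{Optimum adaptation of a Steiner network by local reconfiguration is PSPACE-complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Euclidean Steiner minimum tree is a shortest network joining $n$ given terminals in the plane. When the terminals move, a known solution can be updated in small steps for as long as its topology remains optimal. We ask whether the network can be kept exactly optimal through changes of topology by replacing a few edges per step. We prove that deciding this is PSPACE-complete for every fixed budget of at least eight edges, with the coordinates and the number of steps given in binary. This holds even if a single terminal moves along a straight segment, and it is PSPACE-hard to tell whether eight edges suffice or more than $n^{1-\gamma}$ are needed, for any fixed $\gamma\in(0,1)$. If instead the topology changes only when an edge collapses, then a periodic motion of many terminals can make a locally minimal network iterate any Boolean circuit. On the positive side, if a fixed number of terminals move and the others lie on an integer grid of polynomial size, then some list of polynomially many topologies contains an optimum for every placement.
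\end{abstract}

\begin{keyword}
Steiner tree, Network optimisation, Perturbed networks, Reconfiguration, Computational complexity
\end{keyword}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

The Euclidean Steiner tree problem asks for a shortest connected network through finitely many points of the plane, called \textit{terminals}. The network may branch at additional \textit{Steiner points}, and a solution is called a Euclidean Steiner minimum tree (ESMT). Its local geometry is well understood \citep{Melzak1961,Gilbert1968,Hwang1992}. The difficulty lies in choosing the topology, that is, the pattern of connections, and this makes the problem NP-hard \citep{Garey1977}.

It is therefore attractive to reuse a solution when the terminals move. \cite{Rosenberg2026} give a first-order formula for the motion of the Steiner points, and treat a large perturbation by dividing it into small steps. Their method keeps the topology fixed, and their four-terminal example shows it losing the optimum when the topology ought to change. In that example, one local reconnection would restore the optimum. This suggests a general scheme: take small steps, and replace a few edges whenever necessary. In this paper, we determine the computational complexity of that scheme.

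Earlier work on changing instances mostly concerns approximate solutions. \cite{Chan2023} maintain a near-optimal Euclidean tree under insertions and deletions of terminals, and \cite{Bilo2018} gives approximation schemes for reoptimisation in graphs. \cite{Chapeau1997} use local reconnections in a relaxation heuristic. For exact solutions, \cite{Edelsbrunner2012} study the connectedness of the set of configurations on which a given topology is optimal. PSPACE-completeness is known for reconfiguring Steiner trees in a fixed graph \citep{Mizuta2017}, for reconfiguring subset sums with a fixed target \citep{Cardinal2018}, and for homotopy methods that compute fixed points and equilibria \citep{Goldberg2013}. We know of no such result for Euclidean Steiner trees. The closest geometric work is the NP-hardness proof of \cite{Rubinstein1997}, simplified by \cite{Brazil2000}. We borrow their idea of encoding a subset sum by triples of terminals attached to a zigzag.

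Our main result, Theorem~\ref{thm:main}, is that it is PSPACE-complete to decide whether a given ESMT can be kept exactly optimal by replacing at most $k$ edges per step. Here $k\ge8$ is any fixed number, the input is written in binary, and only one terminal needs to move, along a segment. Raising the budget to $n^{1-\gamma}$ edges, for fixed $\gamma\in(0,1)$, does not remove the hardness. In the instances we construct, each step is forced, and the moving terminal drives the network through an arbitrary polynomial-space computation. Yet an ESMT for any single step can be written down in polynomial time from the data of the construction. On these instances, rebuilding the network is easy and predicting its adaptation is hard.

The construction uses coordinates with many digits, and the remaining results examine the role of this precision. With such coordinates, one moving terminal can produce $2^{(n-2)/3}$ different optimal topologies, and no precomputed data of polynomial size permit exact updates in polynomial time unless $\mathrm{NP}\subseteq\mathrm{P/poly}$ (Theorem~\ref{thm:exp}). If the fixed terminals lie on a grid of polynomial size and a bounded number of terminals move, then polynomially many topologies always suffice (Theorem~\ref{thm:list}). Finally, suppose that optimality is given up and the topology is changed only when an edge collapses. Then prediction is PSPACE-hard for periodic motions of many terminals, even with coordinates of linear size, when the number of periods is given in binary (Theorem~\ref{thm:passive}).

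Section~\ref{sec:background} gives the background and formulates the problem. Section~\ref{sec:main} contains the results and their proofs. Section~\ref{sec:examples} gives small examples and explains the limits of the results, and Section~\ref{sec:conclusion} lists open questions.

\section{Background and Problem Formulation}\label{sec:background}

In this section, we recall the standard facts about ESMTs that we need, and then define two ways of adapting a network.

\subsection{Euclidean Steiner Minimum Trees}

We identify the plane with $\mathbb C$, and write $t=(t_1,\dots,t_n)$ for a vector of $n\ge3$ distinct terminals. A \textit{topology} $G$ is a tree whose leaves are the terminals and whose other $n-2$ nodes, the Steiner nodes, are unlabelled and have degree three. Let $J_G(t,s)$ be its total edge length when the Steiner nodes have positions $s$. Edges of length zero are allowed. Put
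\[
L_G(t)=\min_s J_G(t,s).
\]
We call $G$ \textit{optimal at $t$} if it minimises $L_G(t)$ among all topologies. The following properties are classical \citep{Gilbert1968,Hwang1992}.
\begin{enumerate}[label=P\arabic*]
\item\label{p:angle} An ESMT is a tree with straight, non-crossing edges. Its Steiner points have degree three, and adjacent edges meet at an angle of at least $120^\circ$ (\textit{angle condition}).
\item\label{p:contract} The ESMTs are obtained from the minimisers of $J_G$, with $G$ optimal, by contracting the edges of length zero. Each Steiner point of the ESMT comes from a single node of $G$.
\item\label{p:unique} Suppose that a placement of $G$ satisfies the angle condition after its edges of length zero are contracted, and that these edges are pairwise disjoint and end at terminals. Then it is the unique minimiser of $J_G(t,\cdot)$.
\end{enumerate}
Cutting an ESMT at its terminals splits it into \textit{full components}, in each of which the terminals are leaves.

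\subsection{Adaptation Through Changes of Topology}

The distance $\Delta(G,G')$ is the least number of edges of $G$ that must be replaced to obtain $G'$, over all identifications of their Steiner nodes. The smallest change is a \textit{flip}, which exchanges two subtrees attached at opposite ends of an edge between Steiner nodes. A flip replaces two edges.

\begin{prob}[Stepwise optimum adaptation]\label{prob:adapt}
We are given rational terminals $t$, a topology $G^0$ optimal at $t$, a rational perturbation $\delta t$, a budget $k$, and a number of steps $K$, with all numbers in binary. Decide whether there are topologies $G^1,\dots,G^K$ such that, for each $j$, $G^j$ is optimal at $t+(j/K)\delta t$ and $\Delta(G^{j-1},G^j)\le k$.
\end{prob}

Recall that PSPACE is the class of problems solvable with polynomial memory. It contains NP and the whole polynomial hierarchy.

We also consider \textit{passive adaptation}, which changes the topology only when it has to. The terminals move continuously, and the network follows the minimiser of $J_G$ for the current $G$. Suppose that an edge between two Steiner points collapses to a point that is not a terminal. The four adjacent edges then enclose two angles of $60^\circ$. We flip the collapsed edge so as to pair the edges enclosing these angles, and continue from the minimiser for the new topology. This is an idealised model of a soap film between slowly moving pins; real films are known to settle in local minima \citep{Aaronson2005}. The rule is unambiguous for all the motions used below.

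\section{Main Results}\label{sec:main}

We first give a formula for the length of a full component. We use it to construct terminal sets whose optimal topologies solve a subset sum problem, with the target set by one terminal. We then construct subset sums that carry out a computation as the target increases, and deduce the main theorem. The last two subsections treat precomputation and passive adaptation.

\subsection{Cost Function of a Full Component}

A \textit{frame} is a tree whose leaves are two or more of the terminals and whose other nodes have degree three, with a sixth root of unity $u_e$ assigned to each directed edge $e$. We require that $u_{-e}=-u_e$, where $-e$ is the reverse of $e$, and that the three labels leaving a Steiner node sum to zero. Let $u_{t_j}$ be the label of the edge directed into the leaf $t_j$. Put $Z=\sum_j\bar u_{t_j}t_j$, and let $Z_e$ be the same sum over the leaves beyond $e$, so that $Z_e+Z_{-e}=Z$. For every placement of the Steiner nodes,
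\begin{equation}\label{eq:maxwell}
\sum_{e=(z,z')}\bar u_e\,(z'-z)=Z,
\end{equation}
where each edge is counted once, because the terms at each Steiner node cancel. This is the complex form of Maxwell's formula \citep{Gilbert1968,Basok2018}. The next lemma is an algebraic form of the construction of \cite{Melzak1961}.

\begin{lem}\label{lem:frame}
Let $Z\ne0$ and $\varphi=\arg Z$. There is exactly one placement, called the drawing of the frame, in which every edge $e=(z,z')$ satisfies $z'-z=\ell_e e^{\ii\varphi}u_e$ with $\ell_e$ real. In it, $\sum_e\ell_e=|Z|$, and $e$ lies on the line
\begin{equation}\label{eq:line}
\Lambda_e=\{z:\ \im\big(\bar Z(\bar u_ez-Z_e)\big)=0\}.
\end{equation}
\end{lem}
\begin{pf}
Take such a placement, and apply \eqref{eq:maxwell} to the subtree consisting of $e=(z,z')$ and everything beyond it. This shows that $Z_e-\bar u_ez$ is a real multiple of $e^{\ii\varphi}$, so $z\in\Lambda_e$. The lines at a Steiner node are not parallel, and uniqueness follows.

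Conversely, $\Lambda_e=\Lambda_{-e}$ has direction $e^{\ii\varphi}u_e$, and the line of a leaf edge contains its terminal. The equations of the three edges leaving a Steiner node sum to zero, so their lines have a common point, at which we place the node. The sum of the $\ell_e$ is given by \eqref{eq:maxwell}. \hfill$\qed$
\end{pf}

We call a frame \textit{feasible} if $Z\neq0$ and all the signed lengths $\ell_e$ are positive. Its drawing then has length $|Z|$. By \ref{p:angle} and \eqref{eq:maxwell}, every full component of an ESMT is the drawing of a feasible frame.

\subsection{Terminal Sets That Encode Subset Sums}\label{ssec:geometry}

Let $d_1,\dots,d_m$ be positive numbers with sum one, and let $\lambda\in[0,1]$. Fix a large integer $R$, and put
\begin{gather*}
r_j=R^j,\qquad c_0=0,\qquad c_j=c_{j-1}+2r_j,\\
\epsilon_j=(-1)^{m-j},\qquad b_j=\epsilon_jr_j+\ii(c_{j-1}+r_j).
\end{gather*}
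The vector $t(\lambda)$ consists of the $n=3m+2$ terminals
\begin{gather*}
o=0,\qquad p=\ii(c_m-1+2\lambda),\\
B_j=\{b_j-\ii d_j,\ b_j,\ b_j+\ii d_j\},\qquad 1\le j\le m.
\end{gather*}
Only $p$ depends on $\lambda$. The rapidly growing scales serve to force the overall shape of the tree, a device also used by \cite{Paolini2015}.

For $x\in\{0,1\}^m$, put $\xi_j=2x_j-1$ and
\[
a_j=b_j+\ii\epsilon_j\xi_jd_j,\qquad a_j'=b_j-\ii\epsilon_j\xi_jd_j.
\]
The topology $G_x$ consists of a path $o=s_0,s_1,\dots,s_m,s_{m+1}=p$ and, for $1\le j\le m$, the edges
\[
s_js_j',\quad s_j'a_j,\quad s_j's_j'',\quad s_j''b_j,\quad s_j''a_j'.
\]
Changing $x_j$ is a flip of the edge $s_j's_j''$. It changes the terminal that shares a Steiner node with $b_j$, so at least one leaf edge of $B_j$ has to be replaced. Hence
\begin{equation}\label{eq:distance}
\|x-x'\|_1\le\Delta(G_x,G_{x'})\le2\|x-x'\|_1.
\end{equation}

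\begin{thm}\label{thm:geometry}
There is an absolute constant $R$ such that, for all $m$, $d$, $\lambda$ and $x$ as above,
\begin{equation}\label{eq:length}
L_{G_x}(t(\lambda))=1+\Big|\tfrac{1+\sqrt3}{2}c_m+\sqrt3\lambda+\ii(d^\top x-\lambda)\Big|.
\end{equation}
The topologies optimal at $t(\lambda)$ are exactly those $G_x$ for which $x$ minimises $|d^\top x-\lambda|$.
\end{thm}

To exclude all other topologies, we use the following lemma.

\begin{lem}\label{lem:tripod}
Let $\mathcal T$ be an ESMT for $\{p\}\cup B\cup C$, and let $b\in B$ and $o\in C$. Suppose that the triangle $pbo$ has sides of length at least $r$ and angles at most $110^\circ$. Suppose also that $B$ and $C$ are spanned by two connected networks of combined length at most $\rho\le r/2000$. Then $\mathcal T$ has a Steiner point $s$, at distance at least $r/500$ from $p$, $b$ and $o$, with the following three branches. One is the single edge $sp$. The other two have terminal sets $B$ and $C$, and their first edges end within $2\rho$ of $b$ and $o$, respectively.
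\end{lem}
\begin{pf}
Let $f(z)=|z-p|+|z-b|+|z-o|$, with minimum $f_*$. Moving a distance $h=0.07r$ from a vertex of the triangle along its bisector changes $f$ by at most
\[
h-2h\cos55^\circ+h^2/r<-r/200.
\]
Thus $f(v)\ge f_*+r/200$ at each vertex $v$.

Let $Y$ be the smallest subtree of $\mathcal T$ containing $p$, $b$ and $o$. Its length is at least $f_*$, and that of $\mathcal T$ is at most $f_*+\rho$. Suppose that $z$ lies on the path in $Y$ between two vertices of the triangle, and let $v$ be the third vertex. The path has length at least $f(v)-2|z-v|$, so
\[
|z-v|\ge\tfrac12(r/200-\rho)\ge r/500.
\]
Hence $Y$ consists of three legs meeting at a point $s$ that is at least $r/500$ from each vertex. Moreover, the disc of radius $2\rho$ about $b$ meets only the leg to $b$, and likewise for $o$.

Each component of $\mathcal T\setminus Y$ has length at most $\rho$ and contains a terminal of $B$ or $C$. It therefore lies, together with its point of attachment, in the corresponding disc. So $p$ and $s$ are the only nodes of $\mathcal T$ outside the two discs, and the claims follow. \hfill$\qed$
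\end{pf}

\begin{pf}[Theorem~\ref{thm:geometry}]
Parts a) and b) prove the upper and lower bounds in \eqref{eq:length}. Part c) shows that every optimal topology is some $G_x$. All estimates as $R\to\infty$ are uniform in $m,j,d,\lambda$ and $x$.

\textit{Part a)} Delete each $a_j'$ from $G_x$, and identify $s_j''$ with $b_j$. Put
\[
v_j=\tfrac12(-\epsilon_j+\ii\sqrt3),\qquad u_j=\epsilon_je^{\ii\xi_j\pi/3}.
\]
Label the directed edges $s_js_{j+1}$, $s_js_j'$, $s_j'a_j$ and $s_j'b_j$ by $v_j$, $\epsilon_j$, $u_j$ and $\bar u_j$, respectively. This gives a frame, since $v_{j-1}=v_j+\epsilon_j$ and $\epsilon_j=u_j+\bar u_j$. We have
\begin{align*}
\bar v_mp&=\tfrac12(\sqrt3-\ii)(c_m-1+2\lambda),\\
\bar u_ja_j+u_jb_j&=\epsilon_jb_j+\tfrac12d_j(\sqrt3+\ii\xi_j),
\end{align*}
and $\sum_j\epsilon_jb_j=\frac12(1+\ii)c_m$ by telescoping. Adding gives
\[
Z=\tfrac{1+\sqrt3}{2}c_m+\sqrt3\lambda+\ii(d^\top x-\lambda),
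\]
and in particular $|\varphi|\le1/c_m$.

We show that the frame is feasible. The vector $a_j-b_j$ bisects the angle of $60^\circ$ between $u_j$ and $-\bar u_j$. As $|\varphi|<30^\circ$, the edges $s_j'a_j$ and $s_j'b_j$ of the drawing have signed lengths in $(0,d_j]$. For the other edges, we compare $s_j$ with
\[
s_j^*=\epsilon_jr_j/\sqrt3+\ii(c_{j-1}+r_j),\qquad s_0^*=0.
\]
The vectors $s_j^*-s_{j-1}^*$ and $b_j-s_j^*$ are positive multiples of $v_{j-1}$ and $\epsilon_j$, with lengths in $[r_j/3,c_m]$. Also $\ii c_m-s_m^*=(2r_m/\sqrt3)v_m$.

Let $\eta_j=|s_j-s_j^*|$. The point $s_j^*$ is within $\eta_{j-1}+1$ of the line of $s_{j-1}s_j$, and within $2$ of the line of $s_js_j'$. These lines cross at $s_j$ at an angle of $60^\circ$. Hence $\eta_j\le2(\eta_{j-1}+3)$, and so $\eta_j\le6\cdot2^j$. For large $R$ this is an arbitrarily small fraction of $r_j$, and all signed lengths are positive. Restoring the edges $b_ja_j'$ gives $L_{G_x}\le|Z|+1$.

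\textit{Part b)} Take any placement of $G_x$, and put $\zeta_j=s_j''-b_j$. Apply \eqref{eq:maxwell} with $s_j''$ in place of $b_j$. It shows that the edges other than the $s_j''b_j$ and $s_j''a_j'$ have total length at least
\[
|Z|+\textstyle\sum_j\re(e^{-\ii\varphi}u_j\zeta_j).
\]
The two remaining edges at $s_j''$ have total length
\[
|\zeta_j|+|\zeta_j+\ii\epsilon_j\xi_jd_j|\ge|\zeta_j|+d_j-\re(\ii\epsilon_j\xi_j\zeta_j).
\]
The unit vectors $e^{-\ii\varphi}u_j$ and $\ii\epsilon_j\xi_j$ are at most $60^\circ$ apart, so their difference has modulus at most one. The terms containing $\zeta_j$ therefore have a nonnegative sum, and $L_{G_x}\ge|Z|+1$.

\textit{Part c)} Let $G$ be optimal, with ESMT $\mathcal T$ as in \ref{p:contract}, and put $C_j=\{o\}\cup B_1\cup\dots\cup B_{j-1}$. Since $|b_l|\le3r_l$, the sets $B_j$ and $C_j$ are spanned by networks of combined length at most $\rho_j=8r_j/R$.

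We show by downward induction that $\mathcal T$ has Steiner points $s_m,\dots,s_1$ with the following property, for one angle $\psi$ that tends to zero as $R\to\infty$. The point $s_j$ is the one given by Lemma~\ref{lem:tripod} for $\{s_{j+1}\}\cup B_j\cup C_j$, with $r=r_j$ and $\rho=\rho_j$, and the edge $s_js_{j+1}$ has direction $e^{\ii\psi}v_j$. Here $s_{m+1}=p$.

The triangle $(p,b_m,o)/r_m$ tends to $(2\ii,1+\ii,0)$, so the lemma applies and gives $s_m$. This is the Fermat point of its three neighbours, which after division by $r_m$ tend to the same triangle. By continuity of the Fermat point, the direction of $s_mp$ tends to $v_m$. This defines $\psi$.

Suppose that $s_j$ has been found. By the angle condition, its other two edges have directions $e^{\ii\psi}\epsilon_j$ and $-e^{\ii\psi}v_{j-1}$. Let $b'$ and $o'$ be their ends near $b_j$ and $o$. Then
\[
b'-o'=r_j(\epsilon_j+\ii)+O(r_j/R),
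\]
so $\im(e^{-\ii\psi}(b'-o'))>0$. This forces the edge to $o'$ to be the one with direction $-e^{\ii\psi}v_{j-1}$.

If $j>1$, the branch starting with that edge is an ESMT for $\{s_j\}\cup B_{j-1}\cup C_{j-1}$, since otherwise $\mathcal T$ could be shortened. We have $|s_j|\ge Rr_{j-1}/500$ and $|o'|\le16r_{j-1}$, so $s_j/|s_j|$ tends to $v_{j-1}$. The angles of the triangle $(s_j,b_{j-1},o)$ therefore tend to $0^\circ$, $105^\circ$ and $75^\circ$, and its sides are at least $r_{j-1}$. The lemma applies again, and gives $s_{j-1}=o'$. The edge $s_{j-1}s_j$ has direction $e^{\ii\psi}v_{j-1}$ with the same $\psi$, so errors do not accumulate. This completes the induction.

By \ref{p:contract}, $G$ is now determined, except for which two terminals of each $B_j$ share a Steiner node. Suppose that these are $b_j\pm\ii d_j$. The path between them and the path from $s_j$ to $b_j$ are then edge-disjoint in $G$. We can replace the branch by the segments $[b_j-\ii d_j,b_j+\ii d_j]$ and $[s_j,b_j]$ without increasing the length. The result has an angle of at most $90^\circ$ at $b_j$ and can be shortened, a contradiction. Thus $G=G_x$ for some $x$, and \eqref{eq:length} identifies the optimal $x$. \hfill$\qed$
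\end{pf}

\subsection{Subset Sums That Carry Out a Computation}

A \textit{reversible circuit} is a sequence of gates, each of which negates one bit if some condition on at most two other bits holds. We use the following known fact. Given such a circuit $F$, an input $z^0$, and $N\ge1$ in binary, it is PSPACE-complete to decide whether the first bit of the iterate $F^N(z^0)$ is one. This follows from the reversible simulation of space-bounded computation \citep{Bennett1989,Lange2000}; see \cite{Eppstein2021} for the formulation with circuits. We call $(F,z^0,N)$ \textit{accepting} if that bit is one.

\cite{Cardinal2018} encode a search by small moves among subsets with a fixed sum. We need a target that advances, and a sequence of subsets that even large moves cannot leave.

\begin{lem}\label{lem:code}
Let $(F,z^0,N)$ and an even integer $M\ge4$ be given. In time polynomial in $M$ and the input size, one can compute a vector $w$ of $m$ positive integers, and integers $\theta$ and $K\ge1$, with the properties below. The ratio $m/M$ is bounded by a polynomial in the size of $(F,z^0,N)$. Say that $x\in\{0,1\}^m$ has level $j$ if $w^\top x=\theta+j$ and $0\le j\le K$.
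\begin{enumerate}[label=(\roman*)]
\item Given $j\in\{0,\dots,K\}$, a vector of level $j$ can be computed in polynomial time.
\item There are vectors $x^0,\dots,x^K$, with $x^0$ computable in polynomial time, such that $\|x^{j+1}-x^j\|_1\le4$ and $x^j$ has level $j$ for all $j<K$. The vector $x^K$ has level $K$ if and only if the input is accepting.
\item If $x$ has level $j'$ and $\|x-x^j\|_1\le M-2$ for some $j$, then $x=x^{j'}$.
\end{enumerate}
\end{lem}
\begin{pf}
We add a clock to the circuit, encode the resulting states redundantly, and combine the equations describing the code into one subset sum.

\textit{Part a) A program with a clock.} Let $q$ be least with $2^q>N$. The register $z$ consists of the data bits on which $F$ acts, counter bits $\beta_0,\dots,\beta_q$, and carry bits $\kappa_0,\dots,\kappa_{q+1}$. Put $\val(z)=\sum_i2^i\beta_i$. Call the carries \textit{clean} if $\kappa_0=1$ and the others are zero.

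Each instruction has a \textit{scope} of at most three bits, outside which it neither reads nor writes. One round of the program is as follows.
\begin{enumerate}[label=\arabic*.]
\item Do nothing, with scope $\beta_q$ and the first data bit.
\item Apply the gates of $F$.
\item For $i=0,\dots,q$, perform $\kappa_{i+1}\leftarrow\kappa_{i+1}\oplus\kappa_i\beta_i$ and then $\beta_i\leftarrow\beta_i\oplus\kappa_i$, both with scope $\{\kappa_i,\beta_i,\kappa_{i+1}\}$.
\item For $i=q,\dots,0$, perform $\kappa_{i+1}\leftarrow\kappa_{i+1}\oplus\kappa_i(1-\beta_i)$.
\end{enumerate}
Between cyclically consecutive instructions, insert identity instructions that change the scope one bit at a time, first down to the intersection of the two scopes and then up to the new scope. Write the result as $\Gamma_0,\dots,\Gamma_{D-1}$, with scopes $I_0,\dots,I_{D-1}$, where $\Gamma_0$ is step 1. Each $\Gamma_g$ is a bijection that changes at most one bit.

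Suppose that a round starts with clean carries and counter value $\nu\le2^q$. It then ends with clean carries and counter value $\nu+1$. Before step 3 we have $\nu=\val(z)$, and after it $\nu=\val(z)-1$. Within step 3, just before either instruction of stage $i$, and during the identity instructions that precede that stage,
\[
\nu=\val(z)+2^i\kappa_i-1.
\]
Here $\kappa_i$ is in the scope if $i>0$, and $\kappa_0=1$. Hence there are explicit integer functions $\chi_g$ such that, just before $\Gamma_g$ is executed,
\begin{equation}\label{eq:round}
\nu=\val(z)+\chi_g(z|_{I_g}).
\end{equation}

A \textit{state} is any triple $(z,g,f)$ with $g\in\mathbb Z_D$ and $0\le f<M$. Its successor is $(z,g,f+1)$ if $f<M-1$, and $(\Gamma_gz,g+1,0)$ otherwise. The successor map $\Phi$ is a bijection. Put $P=DM$, call $Mg+f\in\{0,\dots,P-1\}$ the \textit{position} of the state, and define its \textit{clock} by
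\[
\tau=P\big(\val(z)+\chi_g(z|_{I_g})\big)+Mg+f.
\]

Let $\alpha_0$ have position zero, counter zero, clean carries and data $F^{N-2^q}(z^0)$, and put $\alpha_j=\Phi^j\alpha_0$. We never need to compute $\alpha_0$. By \eqref{eq:round},
\begin{equation}\label{eq:clock}
\tau(\alpha_j)=j\qquad\text{for }0\le j<P(2^q+1).
\end{equation}
Put $j_0=P(2^q-N)$, $j_1=P2^q$ and $K=j_1-j_0$. The state $\alpha_{j_0}$ has data $z^0$ and is known explicitly, while $\alpha_{j_1}$ has data $F^N(z^0)$.

\textit{Part b) The code.} The code of a state $(z,g,f)$ consists of four groups of binary variables.
\begin{itemize}
\item There is a variable $h_{g',f',v}$ for each $g'$, $f'$ and $v\in\{0,1\}^{I_{g'}}$. Only the one with $(g',f',v)=(g,f,z|_{I_g})$ equals one.
\item For each register bit $i$ and $a\in\{0,1\}$, the variable $y_{i,a}$ equals one exactly when $i\notin I_g$ and $z_i=a$.
\item There are $M-1$ \textit{copies} of the register. The first $f$ hold $\Gamma_gz$, and the others hold $z$.
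\item There are \textit{markers} indexed by $0\le l<P/2$. Marker $l$ equals one exactly when $l<Mg+f\le l+P/2$.
\end{itemize}
The markers of two states differ in as many places as the cyclic distance between their positions. One application of $\Phi$ changes two of the $h$ and one marker. In addition, it changes at most one bit of the copies if $f<M-1$, and at most one of the $y$ if $f=M-1$. So successive codes differ in at most four places.

We claim that if the codes of $\alpha$ and $\alpha'$ differ in at most $M-2$ places, then
\begin{equation}\label{eq:separation}
\alpha'=\Phi^l\alpha\quad\text{for some }|l|\le M-2.
\end{equation}
By symmetry, assume that the position of $\alpha'$ is $l$ ahead of that of $\alpha$, where $l$ is their cyclic distance. The markers account for $l$ differences, so the copies account for at most $M-2-l$. The states $\Phi^l\alpha$ and $\alpha'$ thus have the same position, and their copies differ in at most $M-2$ places. If their registers were different, then all $M-1$ copies would differ, because each instruction is a bijection. This proves \eqref{eq:separation}.

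\textit{Part c) One equation.} The pairs $(h,y)$ that occur in codes are exactly the binary solutions of
\[
\sum h_{g,f,v}=1,\qquad y_{i,0}+y_{i,1}+\sum_{g,f,v:\ i\in I_g}h_{g,f,v}=1,
\]
with one equation of the second kind for each $i$. Any function of $(g,f,z|_{I_g})$ is a linear form in $h$. The bit $z_i$, and each of its copies, is $y_{i,1}$ plus such a function. Hence the copies, the markers and the clock are integer linear forms in $(h,y)$. Adding the equations for the copies and markers gives a system whose binary solutions are exactly the codes. We add one further equation,
\begin{equation}\label{eq:exclude}
h_{0,0,v^*}=0,
\end{equation}
where $v^*$ sets $\beta_q$ to one and the first data bit to zero. Among $\alpha_{j_0},\dots,\alpha_{j_1}$, this can exclude only $\alpha_{j_1}$, and it does so exactly when the input is not accepting.

Write the whole system as $Ax=b$, with rows numbered from one. Let $Q$ be an integer exceeding twice the sum of $j_1$ and the absolute values of all coefficients of $A$, $b$ and $\tau$. Put
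\[
\Psi(x)=\tau(x)+\textstyle\sum_{i\ge1}Q^i(Ax-b)_i.
\]
If $x$ is binary and $Ax\ne b$, then Horner's rule gives $|\Psi(x)|>Q/2>j_1$. Hence, for $0\le j\le j_1$, we have $\Psi(x)=j$ exactly when $x$ is a code with clock $j$ that satisfies \eqref{eq:exclude}.

Every variable occurs in some equation, so the same argument shows that its coefficient in $\Psi$ is nonzero. Complement the variables with negative coefficients, which preserves Hamming distances. We can then write $\Psi(x)-j_0=w^\top x-\theta$ with $w$ positive. The number of variables is at most a constant times $M$ times the sum of $D$ and the register length.

Let $x^j$ be the code of $\alpha_{j_0+j}$. We have proved (ii). Property (iii) follows from \eqref{eq:separation} and \eqref{eq:clock}, since the range in \eqref{eq:clock} contains all integers within $M-2$ of $[j_0,j_1]$. For (i), write $j_0+j=P\nu+l$ with $0\le l<P$. Take the state with position zero, counter $\nu$, clean carries and all data bits equal to one, and apply $\Phi^l$. The result has clock $j_0+j$ and satisfies \eqref{eq:exclude}. \hfill$\qed$
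\end{pf}

\subsection{Complexity of Stepwise Adaptation}

We can now state the main result.

\begin{thm}[Hardness of optimum adaptation]\label{thm:main}
For every fixed $k\ge8$, Problem~\ref{prob:adapt} is PSPACE-complete, even when $\delta t$ moves only one terminal. Moreover, for every fixed $\gamma\in(0,1)$, it is PSPACE-hard to distinguish between the following two kinds of instance with one moving terminal.
\begin{enumerate}
\item[(Y)] There are topologies $G^1,\dots,G^K$, each obtained from its predecessor by at most four flips, such that $G^j$ is optimal at $t+\mu\,\delta t$ whenever $0\le j\le K$, $\mu\in[0,1]$ and $|\mu K-j|\le\frac12$.
\item[(N)] Consider any sequence of topologies that starts with $G^0$, ends with one optimal at $t+\delta t$, and has each member optimal somewhere on the segment from $t$ to $t+\delta t$. Some two consecutive members are at distance greater than $n^{1-\gamma}$.
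\end{enumerate}
\end{thm}

Before the proof, we note that the result does not depend on how the steps are chosen. In case (Y), the network is an ESMT at every instant of the continuous motion. In case (N), neither a different step size nor backtracking helps.

\begin{pf}
\textit{Membership.} For rational terminals, the inequality $L_G\le L_{G'}$ is a sentence over the reals with two blocks of quantifiers. Such sentences can be decided in polynomial space \citep{Renegar1992}. By running through all $G'$, we can therefore test optimality in polynomial space. A nondeterministic algorithm guesses $G^1,\dots,G^K$ in turn, and stores only $j$ and two topologies. By Savitch's theorem, the problem is in PSPACE.

\textit{Hardness.} Apply Lemma~\ref{lem:code} to $(F,z^0,N)$. We have $n=3m+2\le CM$, with $C\ge1$ polynomial in the input size and independent of $M$. Take the least even $M\ge\max\{k+2,(2C)^{1/\gamma}\}$. Then
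\[
k\le M-2,\qquad n^{1-\gamma}\le CM^{1-\gamma}\le M/2\le M-2.
\]
Put $W=\sum_jw_j$ and $d=w/W$. Using the terminals of Section~\ref{ssec:geometry}, let
\[
t=t\big(\theta/W\big),\quad t+\delta t=t\big((\theta+K)/W\big),\quad G^0=G_{x^0}.
\]
Both parameters lie in $[0,1]$, since $\theta$ and $\theta+K$ are subset sums. The coordinates are rational, and the construction takes polynomial time.

Every level is attained, by (i). So Theorem~\ref{thm:geometry} shows that the topologies optimal at $t+\mu\,\delta t$ are exactly the $G_x$ for which $x$ has a level $j$ with $|\mu K-j|\le\frac12$.

If the input is accepting, then (ii) shows that $G^j=G_{x^j}$ satisfies (Y). This also solves Problem~\ref{prob:adapt}, since four flips replace at most eight edges.

Suppose that the input is not accepting, and consider a sequence as in (N) whose consecutive members are at distance at most $M-2$. Each member is some $G_x$, where $x$ has a level. By \eqref{eq:distance}, (iii) and induction, a member of level $j$ must be $G_{x^j}$. The last member has level $K$, so $x^K$ has level $K$, contrary to (ii). Thus (N) holds, and the answer to Problem~\ref{prob:adapt} is negative. \hfill$\qed$
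\end{pf}

By (i), an optimal topology for any given step of these instances can be computed from $(F,z^0,N)$ in polynomial time. The hardness therefore comes from the requirement to adapt. It also applies to the obvious algorithm.

\begin{cor}\label{cor:greedy}
Fix $k\ge8$, and consider the rule that moves, at each step of Problem~\ref{prob:adapt}, to a shortest topology within distance $k$ of the current one. It is PSPACE-hard to decide whether two given terminals share a Steiner node in its final topology. This holds for instances with one moving terminal on which the best choice is always unique and is optimal among all topologies.
\end{cor}
\begin{pf}
Omit \eqref{eq:exclude} from the construction. Then $x^K$ always has level $K$, and (i) and (iii) remain true. At step $j$, the only optimal topology within distance $k$ of $G_{x^{j-1}}$ is $G_{x^j}$. The rule thus ends at $G_{x^K}$. One known coordinate of $x^K$ records the first bit of $F^N(z^0)$, and it determines which two terminals of the corresponding triple share a Steiner node. \hfill$\qed$
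\end{pf}

\subsection{Adaptation by Precomputation}

One could avoid following the motion by preparing all relevant topologies in advance. Whether this is possible depends on the precision of the fixed terminals. The negative half is a short consequence of Theorem~\ref{thm:geometry} and the hardness of subset sum with preprocessing \citep{Lobstein1990}.

\begin{thm}\label{thm:exp}
a) For each $m\ge1$, there are $n=3m+2$ terminals, of which one moves along a segment and the others have fixed integer coordinates of size $2^{O(n)}$, such that each of $2^m$ topologies is the only optimal one on some interval of the motion.

b) Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, one cannot assign to every set of fixed rational terminals a bit string of polynomial length from which an optimal topology can be found in polynomial time for every rational position of one further terminal.
\end{thm}
\begin{pf}
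For a), take $d_j=2^{j-1}/(2^m-1)$ and scale the plane by $2^m-1$. The $2^m$ numbers $d^\top x$ are distinct, and each is the nearest one to $\lambda$ on an interval.

For b), we use the NP-complete problem of exactly covering $\{1,\dots,N\}$ by members of a given family $\mathcal F$ of triples. Give all possible triples $S$ consecutive indices $\iota(S)>N$, and put $Q=N^3$. For each $S$, take the two weights $Q^{\iota(S)}$ and $Q^{\iota(S)}+\sum_{i\in S}Q^i$. No carries occur in base $Q$, so
\[
\textstyle\sum_{S\in\mathcal F}Q^{\iota(S)}+\sum_{i=1}^NQ^i
\]
is a subset sum exactly when $\mathcal F$ contains an exact cover. Divide the weights and this target by the total weight to obtain $d$ and $\lambda$. The fixed terminals depend only on $N$, and any optimal topology decides the instance. \hfill$\qed$
\end{pf}

On a grid of polynomial size the situation is different, although the number of topologies remains superexponential.

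\begin{thm}\label{thm:list}
Let $r\ge1$ of the $n$ terminals be movable, and let the others have fixed integer coordinates in $[-U,U]$, with $U\ge1$. There is a list of $(2^rnU)^{O(r)}$ topologies that contains an optimal one for every placement of the movable terminals in the plane at which all terminals are distinct.
\end{thm}
\begin{pf}
Let $t_1,\dots,t_r$ be movable, and put $\omega=e^{\ii\pi/3}$. In any frame, $Z$ and every $Z_e$ have the form
\[
a_1+a_2\ii+a_3\omega+a_4\ii\omega+\textstyle\sum_{j\le r}\omega_jt_j,
\]
where the $a_l$ are integers in $[-nU,nU]$ and each $\omega_j$ is zero or a sixth root of unity. There are at most $E=7^r(2nU+1)^4$ such affine forms.

We first control feasibility. Let $e=(z,z')$ be an edge of a drawing. If $z$ is a Steiner node, then \eqref{eq:line} for two edges $e'$ leaving $z$ expresses $\bar Zz$ linearly in the two numbers $\im(\bar ZZ_{e'})$. If $z$ is a terminal, then $\bar Zz=\bar Zu_{-e}Z_{-e}$. The same applies to $z'$. Therefore
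\[
|Z|\,\ell_e=\re\big(\bar u_e\bar Z(z'-z)\big)
\]
is a polynomial of degree at most two in the $2r$ movable coordinates, and this polynomial vanishes when $Z=0$. A frame is feasible exactly when all its polynomials are positive.

Each polynomial is determined by at most five affine forms and a bounded number of labels. So only $O(E^5)$ polynomials occur over all frames. A family of $S$ polynomials of degree at most two in $2r$ real variables has $O(S)^{2r}$ sign patterns \citep{Pollack1993}. Hence the placements fall into $E^{O(r)}$ classes, on each of which the set of feasible frames is constant.

Fix a class. An \textit{assembly} is a set of feasible frames whose union is a tree spanning all terminals, with each terminal in at most three frames. Its length is the sum of $|Z|$ over its frames. At most $3r$ of these contain a movable terminal, and we call the list of their forms $Z$ the \textit{signature}. The other frames contribute a constant. For each signature that occurs, keep one assembly with the least constant, and expand it into a topology by inserting edges of length zero. This keeps at most $(E+1)^{3r}$ topologies for the class.

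At any placement in the class, an ESMT is an assembly. The kept assembly with the same signature is feasible there and is no longer, so its topology is optimal. \hfill$\qed$
\end{pf}

For fixed $r$ and polynomial $U$, an exact update thus takes polynomially many arithmetic operations and square roots once the list is known. One draws each stored assembly by Lemma~\ref{lem:frame} and selects the shortest feasible one. We make no claim about the time needed to build the list.

\subsection{Passive Adaptation}

The last result needs neither a search among topologies nor high precision. In exchange, many terminals move, and the motion is periodic.

\begin{thm}\label{thm:passive}
Given a Boolean circuit $F\colon\{0,1\}^r\to\{0,1\}^r$, one can construct in polynomial time a closed piecewise linear motion of $n$ terminals, whose breakpoints have integer coordinates of size $O(n)$, with the following property. Each $z\in\{0,1\}^r$ is represented by an explicit network $\mathcal N_z$ on the initial terminals that satisfies the angle condition, and passive adaptation over one period takes $\mathcal N_z$ to $\mathcal N_{F(z)}$. Consequently, it is PSPACE-hard to decide whether two given terminals share a Steiner point after $N$ periods, with $N$ given in binary.
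\end{thm}
\begin{pf}
We store bits in squares and make neighbouring squares interact. The resulting conditional assignment resembles the implication logic of \cite{Borghetti2010}. Every network described satisfies the angle condition, so by \ref{p:unique} it is the one that passive adaptation follows.

\textit{Part a) Cells.} A \textit{cell} is a rectangle with a terminal at each corner, joined by a full component. It is in state $\sH$ or $\sV$ according as the middle edge is horizontal or vertical. For width $W$ and height one, the middle edge has length $W-1/\sqrt3$ in state $\sH$ and $1-W/\sqrt3$ in state $\sV$. The corner edges make angles of $60^\circ$ and $30^\circ$ with the horizontal, respectively.

Take a \textit{spine} of square cells $[j,j+1]^2$. Give each a \textit{tooth}, which is a square cell of side $1/100$ with upper left corner $(j+1,j)$. A shared corner is a \textit{hinge}. The two cells at a hinge occupy opposite quadrants, so their edges meet at an angle of at least $150^\circ$. In the topology, a Steiner node is joined to the hinge by an edge of length zero.

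Squeeze a cell to half its width and restore it, translating the parts hinged to it. If it was in state $\sH$, its middle edge collapses and it flips. In either case it ends in state $\sV$, and no other state changes. A vertical squeeze similarly sets it to $\sH$.

\textit{Part b) A conditional flip.} Let $A$ and $B$ share a hinge. After a translation, a scaling and reflections in the axes, $B$ is $[0,1]^2$ and $A$ lies in the third quadrant. Turn everything on the side of $A$ clockwise about the hinge by $30^\circ+\varepsilon$. Squeeze $B$ to a width $W_0\in(1/2,1/\sqrt3)$, restore it, and turn back.

If $(A,B)$ is not in state $(\sV,\sH)$, the angle at the hinge stays at least $150^\circ-\varepsilon$, and $B$ ends in state $\sV$ as before. In state $(\sV,\sH)$, the turn would reduce the angle to $120^\circ-\varepsilon$. The Steiner node at the hinge then moves to a point $\sigma\ne0$. We show that this prevents the flip.

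Regard $\sigma$ as a corner of both frames. For $B$, with width $W\in[1/2,1]$, we have $Z=e^{-\ii\pi/3}(q_B-\sigma)$, where $q_B=(W+\sqrt3)e^{\ii\pi/3}$. Its edge at $\sigma$ therefore points towards $q_B$. Likewise, the edge of $A$ points towards a fixed point $q_A$ of argument $180^\circ-\varepsilon$. We obtain angles of $120^\circ$ by taking $\sigma$ to be the Fermat point of $0$, $q_A$ and $q_B$. This point is nonzero and continuous in $W$. As $\varepsilon\to0$, we have $\sigma\to0$ and $\arg\sigma\to120^\circ$, uniformly in $W$.

Measured along the middle edge, each Steiner point of $B$ lies inward from the midpoint of its two corners by $1/(2\sqrt3)$ times their transverse separation. The middle edge has direction $e^{\ii\varphi}$ with $\varphi=O(|\sigma|)$, so its signed length is
\begin{align*}
\ell&=\re\big(e^{-\ii\varphi}(W-\tfrac\sigma2)\big)-\tfrac1{2\sqrt3}\im\big(e^{-\ii\varphi}(2\ii-\sigma)\big)\\
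&=W-\tfrac1{\sqrt3}-\tfrac12\re\sigma+\tfrac1{2\sqrt3}\im\sigma+O(|\sigma|^2)\\
&=W-\tfrac1{\sqrt3}+\big(\tfrac12+o(1)\big)|\sigma|.
\end{align*}
Fix a small $\varepsilon$. The other edges then keep positive lengths and the other hinges keep angles above $120^\circ$, during both the turn and the squeeze. By compactness, there is $c>0$ with $\ell\ge W-1/\sqrt3+c$ for all $W\in[1/2,1]$. Choose $W_0$ rational with $W_0>1/\sqrt3-c$. The middle edge then does not collapse. Only three size ratios of $A$ to $B$ occur, so $\varepsilon$ and $W_0$ are absolute constants.

The motion thus sets $B$ to $\sV$ if $A$ is in state $\sH$, and otherwise changes nothing. Its reflection in the diagonal sets $B$ to $\sH$ if $A$ is in state $\sV$, and otherwise changes nothing.

\textit{Part c) The circuit.} Colour the cells with two colours so that hinged cells differ. Let $\sH$ mean one on the first colour and zero on the second. We can now assign constants, and perform $B\leftarrow B\vee A$ and $B\leftarrow B\wedge A$ for hinged cells. In particular, we can copy a value along the spine, and so perform these operations between any two teeth.

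Store each input and each gate value of $F$ in one tooth, and its negation in another. By De Morgan's laws, our operations evaluate the circuit. Then copy the outputs to the input teeth, and set all other cells to zero. Let $\mathcal N_z$ hold $z$ and its negation in the input teeth and zero elsewhere. The motion is closed, is independent of $z$, and takes $\mathcal N_z$ to $\mathcal N_{F(z)}$.

Choose $\varepsilon$ so that the turn is multiplication by a complex number with rational coordinates, and perform it by linear interpolation. The intermediate maps are similarities with monotone angle and ratio in $[0.9,1]$, which leaves the analysis unchanged. Cells never overlap, since opposite quadrants are $90^\circ$ apart and the teeth are small. Every operation starts from the same terminal positions, so the denominators are bounded and can be cleared by a constant scaling.

Finally, the state of a tooth determines whether its two right corners share a Steiner point. Computing a bit of $F^N(z)$ is PSPACE-hard, which gives the last claim. \hfill$\qed$
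\end{pf}

\section{Numerical Examples}\label{sec:examples}

In this section, we illustrate the two mechanisms with values calculated from the formulas above, and then discuss the scope of the results.

\subsection{Example 1: A Binary Counter}

Take $m=3$ and $d=(1,2,4)/7$, so that there are eleven terminals. As $\lambda$ increases from $0$ to $1$, the optimal $x$ runs through
\[
000,\ 100,\ 010,\ 110,\ 001,\ 101,\ 011,\ 111,
\]
with changes at $\lambda=1/14,3/14,\dots,13/14$. At $\lambda=1/2$, all three triples must flip together.

\cite{Rosenberg2026} suggest that a change of topology is likely to show itself through a divergence of the first-order update. Here it does not. By Part a) of the proof of Theorem~\ref{thm:geometry}, the Steiner points of each $G_x$ depend smoothly on $\lambda$ throughout $[0,1]$, and no edge collapses.

\subsection{Example 2: A Cell With Memory}

In a rectangle of width $W$ and height one, the states $\sH$ and $\sV$ have lengths $W+\sqrt3$ and $1+\sqrt3W$. Both equal $2.732$ for the square. Although $\sV$ is shorter for every $W<1$, passive adaptation retains $\sH$ until $W=0.577$. The length then drops from $2.309$ to $2.000$, and the cell remains in state $\sV$ when the square is restored.

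\subsection{Limits of the Results}

Theorem~\ref{thm:main} concerns exact optimality. By \eqref{eq:length}, all the $G_x$ have lengths within $1/(2c_m)$ of the optimum, so the theorem does not obstruct approximate adaptation. Its instances also have many ESMTs at each step, and the difficulty is to determine which of them can be reached. The choices in Corollary~\ref{cor:greedy}, however, are finitely many strict comparisons. The sequence of topologies chosen there is unchanged by any sufficiently small displacement of the terminals. The networks of Theorem~\ref{thm:passive} are locally minimal, and are not ESMTs throughout the motion.

\section{Conclusion and Future Work}\label{sec:conclusion}

We have shown that deciding whether a planar Steiner tree can be kept exactly optimal, with a fixed budget of at least eight edge replacements per step, is PSPACE-complete even for one terminal moving on a segment. Passive adaptation under a periodic motion of many terminals is also PSPACE-hard to predict. In contrast, polynomially many precomputed topologies suffice when a bounded number of terminals move and the others lie on a grid of polynomial size.

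Three questions remain. The first is whether Theorem~\ref{thm:main} holds with one flip per step. The second is whether its gap can be widened from $n^{1-\gamma}$ to a constant fraction of the edges. The third is whether passive adaptation remains hard along a single straight-line perturbation.

\end{document}
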